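\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cd}{\mathcal{C}^{\textup{dict}}}
\newcommand{\Cc}{\mathcal{C}^{\textup{code}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[A short proof for online CP-dictionary learning]{A short proof of convergence for online CP-dictionary learning with Markovian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online CP-dictionary learning extracts rank-one tensor features from a stream of multi-modal data. Lyu, Strohmeier, and Needell showed that their algorithm for this problem approaches the stationary points of the expected loss almost surely when the stream is driven by a finite Markov chain. We give a short, self-contained proof of their theorem. We follow the sum of the expected loss and the surrogate error, in which the loss of the incoming sample cancels exactly. This yields a descent inequality along every sample path, and the only probabilistic step left is a variance bound for the state frequencies of the chain. The proof uses no martingales, no empirical process theory, and no case analysis of the search radius. It also works under weaker assumptions on the weights and on the expected loss.
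\end{abstract}

\maketitle

\section{Introduction}

Many data sets arrive as a stream of tensors that is too large to store, and one would like to describe them by a few interpretable features. In \textit{online CP-dictionary learning} the features are rank-one tensors, encoded by one loading matrix per mode and revised as each sample arrives. The samples often come from a Markov chain Monte Carlo method, so they cannot be assumed independent.

Lyu, Strohmeier, and Needell \cite{LSN} introduced an algorithm for this problem. It maintains a surrogate that majorizes the empirical loss, and for each sample it performs one sweep of block coordinate descent on the surrogate within a shrinking radius. Their main theorem \cite[Thm.~4.1]{LSN} asserts almost sure convergence to the set of stationary points of the expected loss. A proof has to overcome two obstacles: the next sample is correlated with the current dictionary, and one sweep does not minimize the nonconvex surrogate.

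\subsection{Contribution}
We prove all three parts of that theorem by an elementary argument, given in full in Section~\ref{sec:proof}. The only result it quotes is the geometric convergence of a finite Markov chain to equilibrium. The argument also gives slightly more. For example, it allows the weights $w_t=t^{-\beta}$ for $2/3<\beta\le 1$ instead of $3/4<\beta\le 1$, and it needs the expected loss to be only differentiable.

\subsection{Approach}
Let $f$, $f_t$, and $\hat f_t$ be the expected, empirical, and surrogate losses, and let $\D_t$ be the dictionary at time $t$. The usual analysis follows $\hat f_t(\D_t)$. Its increment contains the loss of the new sample at $\D_t$, which has to be averaged although the sample and $\D_t$ are dependent. We follow instead
\[
V_t=f(\D_t)+\big(\hat f_t(\D_t)-f_t(\D_t)\big).
\]
At the current dictionary, a new sample contributes the same amount to the surrogate and to the empirical loss, so its loss cancels. The price is the change of $f-f_{t+1}$ over one step of length $O(w_{t+1})$. This is bounded through the state frequencies of the chain, which do not depend on the dictionaries. That removes the first obstacle.

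For the second, we compare the sweep with a Frank--Wolfe step of size proportional to the search \textit{radius}. The comparison is valid however far the algorithm actually moves, so we never ask whether the radius constraint is active.

\subsection{Related work}
The algorithm belongs to the family of stochastic majorization-minimization methods, analyzed for independent data in \cite{MBPS,MaiS,RSL}. Markovian data were treated for matrix factorization in \cite{LNB}, and the shrinking radius comes from \cite{Lyu20}.

The proof in \cite{LSN} has three main components. It conditions on the distant past to bound the positive variation of $\hat f_t(\D_t)$ (Lemmas~4.3 and~5.4 there). It uses a uniform convergence rate for weighted empirical processes (Lemmas~B.5--B.7). Finally, it separates the iterates into long and short points and counts crossings near a non-stationary limit point (Section~5.3). The first two rest on results of \cite{LNB}. None of the three is needed here. The later paper \cite{Lyu22} covers general multi-convex surrogates and obtains rates, through five key lemmas and a longer analysis. We do not reprove those further results.

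Several of our ingredients are known. Testing a block update against a point on a feasible segment appears in \cite{Lyu20} and \cite[Prop.~5.6]{LSN}, and the Frank--Wolfe gap is used as a nonconvex stationarity measure in \cite{LJ}. Bounding an error term by the step length times an averaging error is familiar from momentum methods \cite{CM,MHK}. The function $f+\hat f_t-f_t$ behind $V_t$ majorizes $f$ itself, like the surrogates stored by incremental methods \cite{MaiO,PL}. Lemma~\ref{lem:seq} is a case of a standard lemma used in \cite{MBPS,MaiS}, and we prove it by squaring, as is done for gradient norms in \cite{Bot}. The final identification of gradients follows \cite{MBPS,RSL,LSN}. What we have not seen elsewhere is the use of $V_t$ to make the analysis of this algorithm pathwise, and the resulting reduction to state frequencies.

\subsection{Organization}
Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:results} states the theorem and two key lemmas, and Section~\ref{sec:proof} proves them. Appendix~\ref{sec:countable}, which the theorem does not use, recovers the extension to countable state spaces noted in \cite[Rem.~A.1]{LSN}.

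\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries. A tuple $\D=[U^{(1)},\dots,U^{(n)}]$ with $U^{(i)}\in\R^{I_i\times R}$ is regarded as a point of $\R^d$, where $d=R(I_1+\dots+I_n)$. A superscript $(i)$ denotes the $i$th block of such a point. Constants in $O(\cdot)$ are deterministic and independent of time.

\section{Background and problem formulation}\label{sec:problem}

For $\D=[U^{(1)},\dots,U^{(n)}]$, let $\Out(\D)$ be the $I_1\times\dots\times I_n\times R$ tensor whose $j$th slice along the last mode is the outer product of the $j$th columns of $U^{(1)},\dots,U^{(n)}$. Fix $\lambda\ge0$ and constraint sets $\Cc\subseteq\R^{R\times b}$ and $\Cd=\mathcal C^{(1)}\times\dots\times\mathcal C^{(n)}\subseteq\R^d$. For a minibatch $\X\in\R^{I_1\times\dots\times I_n\times b}$ and any $\D\in\R^d$, set
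\[
\ell(\X,\D,H)=\|\X-\Out(\D)\times_{n+1}H\|^2+\lambda\|H\|_1,
\qquad
\ell(\X,\D)=\inf_{H\in\Cc}\ell(\X,\D,H),
\]
where $\times_{n+1}$ contracts the last mode of $\Out(\D)$ with the row index of $H$.

The data have the form $\X_t=\varphi(Y_t)$, where $(Y_t)_{t\ge0}$ is a Markov chain on a set $\Omega$ with transition matrix $P$, stationary distribution $\pi$, and arbitrary initial distribution. Given weights $w_t\in(0,1]$, the \textit{expected} and \textit{empirical losses} are
\[
f=\sum_{y\in\Omega}\pi(y)\,\ell(\varphi(y),\cdot),
\qquad
f_t=(1-w_t)f_{t-1}+w_t\,\ell(\X_t,\cdot),\quad f_0=0 .
\]
The aim is to minimize $f$ over $\Cd$. A point $\D\in\Cd$ is \textit{stationary} if $\langle\nabla f(\D),Z-\D\rangle\ge0$ for all $Z\in\Cd$.

\section{The online CP-dictionary learning algorithm}\label{sec:alg}

Algorithm~1 of \cite{LSN} starts from a dictionary $\D_0$, the surrogate $\hat f_0=0$, and a constant $c'>0$. At time $t\ge1$ it codes the new sample and updates the \textit{surrogate loss}:
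\begin{equation}\label{eq:code}
H_t\in\argmin_{H\in\Cc}\ell(\X_t,\D_{t-1},H),
\qquad
\hat f_t=(1-w_t)\hat f_{t-1}+w_t\,\ell(\X_t,\cdot,H_t).
\end{equation}
It then obtains $\D_t=[U_t^{(1)},\dots,U_t^{(n)}]$ by choosing, for $i=1,\dots,n$ in turn,
\begin{equation}\label{eq:sweep}
U_t^{(i)}\in\argmin_{U\in\mathcal C_t^{(i)}}
\hat f_t\big(U_t^{(1)},\dots,U_t^{(i-1)},U,U_{t-1}^{(i+1)},\dots,U_{t-1}^{(n)}\big),
\end{equation}
where $\mathcal C_t^{(i)}=\{U\in\mathcal C^{(i)}:\|U-U_{t-1}^{(i)}\|\le c'w_t\}$. The minimizers need not be unique. An \textit{output} is a sequence $(\D_t)_{t\ge1}$ obtained from any measurable choice of them.

\section{Convergence results}\label{sec:results}

\subsection{Statement of main results}
These are the assumptions of \cite{LSN}, except that we allow $\mathcal C^{(i)}$ to be a single point.
\begin{description}
\item[(A1)] The set $\Omega$ is finite, and the chain $(Y_t)$ is irreducible and aperiodic.
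\item[(A2)] The sets $\mathcal C^{(1)},\dots,\mathcal C^{(n)}$ and $\Cc$ are nonempty, compact, and convex.
\item[(A3)] The weights are non-increasing, $\sum_t w_t=\infty$, $\sum_t w_t^2\sqrt t<\infty$, and $w_{t+1}^{-1}-w_t^{-1}\le1$ for all large $t$.
\item[(A4)] The function $f$ is continuously differentiable, and $\nabla f$ is Lipschitz.
\end{description}
In place of the last two, our proof uses only the following.
\begin{description}
\item[(A3*)] The weights are non-increasing, $\sum_t w_t=\infty$, and $\sum_t w_t^{3/2}<\infty$.
\item[(A4*)] The function $f:\R^d\to\R$ is differentiable at every point of $\Cd$.
\end{description}
Clearly (A4) implies (A4*). Also (A3) implies (A3*): it gives $w_t^{-1}=O(t)$, and hence $w_t^{3/2}=O(w_t^2\sqrt t)$. Non-increasing weights of order $1/(t\log t)$, which occur in the experiments of \cite[Sec.~6]{LSN}, satisfy (A3*) but not (A3). Note that (A3*) implies $\sum_t w_t^2<\infty$.

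\begin{theorem}\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)}, and either \textup{(A3)} or \textup{(A3*)}. Every output $(\D_t)_{t\ge1}$ of \eqref{eq:code}--\eqref{eq:sweep} has the following properties.
\begin{description}
\item[(i)] $\E[f_t(\D_t)]$ and $\E[\hat f_t(\D_t)]$ converge to the same finite limit.
\item[(ii)] Almost surely, $f_t(\D_t)-\hat f_t(\D_t)\to0$ and $f(\D_t)-\hat f_t(\D_t)\to0$.
\item[(iii)] If \textup{(A4)} or \textup{(A4*)} also holds, then almost surely the distance from $\D_t$ to the set of stationary points of $f$ in $\Cd$ tends to zero.
\end{description}
\end{theorem}

With (A3) and (A4), this is \cite[Thm.~4.1]{LSN}.

\subsection{Key lemmas and overview of the proof}
Write $h_t=\hat f_t-f_t$ for the surrogate error and $e_t=f-f_t$ for the sampling error. Since $\ell(\X_t,\cdot,H_t)\ge\ell(\X_t,\cdot)$, we have $h_t\ge0$ on all of $\R^d$. For $t\ge1$, put $p_t=\nabla\hat f_t(\D_t)$ and
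\begin{align*}
\Delta_t&=h_t(\D_t), & G_t&=\max_{Z\in\Cd}\langle p_t,\D_t-Z\rangle,\\
V_t&=f(\D_t)+\Delta_t, & r_t&=e_{t+1}(\D_{t+1})-e_{t+1}(\D_t).
\end{align*}
The quantities $\Delta_t$, $G_t$, and $V_t$ are nonnegative. The Frank--Wolfe gap $G_t$ vanishes exactly when $\D_t$ is stationary for $\hat f_t$.

\begin{lemma}[Key lemma]\label{lem:key}
Assume \textup{(A1)} and \textup{(A2)}, and let $\kappa=c'/(c'+\diam\Cd)$. Along every sample path and for all $t\ge1$:
\begin{description}
\item[(i)] \textup{(Descent)} \quad $V_{t+1}\le V_t-w_{t+1}(\Delta_t+\kappa G_t)+r_t+O(w_{t+1}^2)$;
\item[(ii)] \textup{(Stability)} \quad $|\Delta_{t+1}-\Delta_t|+|G_{t+1}-G_t|=O(w_{t+1})$.
\end{description}
\end{lemma}

Let $K$ be the compact convex set of points within distance $1$ of $\Cd$.

\begin{lemma}[Sampling error]\label{lem:sampling}
Assume \textup{(A1)}, \textup{(A2)}, and \textup{(A3*)}. Almost surely, $\sup_K|e_t|\to0$ and the series $\sum_t r_t$ converges.
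\end{lemma}

Summing the descent inequality will show that $\sum_t w_{t+1}(\Delta_t+\kappa G_t)$ is finite, and stability then forces $\Delta_t\to0$ and $G_t\to0$. In the limit the surrogate therefore touches $f$ from above at a point where it is stationary, and such a point is stationary for $f$.

\section{Proof of the main result}\label{sec:proof}

\subsection{Deterministic analysis}\label{sec:det}
Apart from the term $\lambda\|H\|_1$, the function $\ell(\X,\D,H)$ is a polynomial. Since $\varphi(\Omega)$, $K$, and $\Cc$ are bounded, one constant $L$ bounds the value, gradient norm, and Hessian norm of $\ell(\varphi(y),\cdot,H)$ on $K$, for all $y\in\Omega$ and $H\in\Cc$. By \eqref{eq:code}, every $\hat f_t$ obeys the same three bounds. Taking infima and averages shows that $\ell(\varphi(y),\cdot)$, $f_t$, and $f$ are $L$-Lipschitz on $K$ with values in $[0,L]$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
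Write $w=w_{t+1}$ and $Q=\mathcal C_{t+1}^{(1)}\times\dots\times\mathcal C_{t+1}^{(n)}$. The set $Q$ is convex, lies within distance $c'\sqrt n\,w$ of $\D_t$, and contains every point visited in the sweep from $\D_t$ to $\D_{t+1}$. On $K$, the gradient $\nabla\hat f_t$ is $L$-Lipschitz, and \eqref{eq:code} gives $\|\nabla\hat f_{t+1}-\nabla\hat f_t\|\le2Lw$. Hence
\begin{equation}\label{eq:gradient}
\sup_{\D\in Q}\|\nabla\hat f_{t+1}(\D)-p_t\|=O(w).
\end{equation}
The choice of $H_{t+1}$ means that $\ell(\X_{t+1},\D_t,H_{t+1})=\ell(\X_{t+1},\D_t)$. Subtracting the recursions for $\hat f_{t+1}$ and $f_{t+1}$ at $\D_t$ therefore gives
\begin{equation}\label{eq:cancel}
h_{t+1}(\D_t)=(1-w)\Delta_t .
\end{equation}

To prove \textbf{(i)}, let $Z$ attain the maximum in $G_t$. By convexity and the choice of $\kappa$, the matrix $U_t^{(i)}+\kappa w(Z^{(i)}-U_t^{(i)})$ lies in $\mathcal C_{t+1}^{(i)}$, so it is a competitor in the $i$th block update. By \eqref{eq:gradient} and the mean value theorem, choosing it would change $\hat f_{t+1}$ by
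\[
\kappa w\,\langle p_t^{(i)},Z^{(i)}-U_t^{(i)}\rangle+O(w^2).
\]
The minimizer does at least as well. Adding over the $n$ blocks,
\begin{equation}\label{eq:decrease}
\hat f_{t+1}(\D_{t+1})-\hat f_{t+1}(\D_t)\le-\kappa wG_t+O(w^2).
\end{equation}
Now evaluate the identity $f+h_{t+1}=\hat f_{t+1}+e_{t+1}$ at $\D_{t+1}$ and at $\D_t$. Using \eqref{eq:cancel}, we get
\[
V_{t+1}=\hat f_{t+1}(\D_{t+1})+e_{t+1}(\D_{t+1}),
\qquad
V_t-w\Delta_t=\hat f_{t+1}(\D_t)+e_{t+1}(\D_t).
\]
Subtracting and applying \eqref{eq:decrease} proves \textbf{(i)}.

For \textbf{(ii)}, note that $h_{t+1}$ is $2L$-Lipschitz on $K$ and $0\le\Delta_t\le L$. Thus \eqref{eq:cancel} and the definition of $G_t$ give
\begin{align*}
|\Delta_{t+1}-\Delta_t|&\le2L\|\D_{t+1}-\D_t\|+Lw,\\
|G_{t+1}-G_t|&\le L\|\D_{t+1}-\D_t\|+\|p_{t+1}-p_t\|\diam\Cd .
\end{align*}
Both are $O(w)$, by \eqref{eq:gradient} and the fact that $\D_{t+1}\in Q$.
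\end{proof}

We will use the next fact twice, both times with $a_t=w_{t+1}$.

\begin{lemma}\label{lem:seq}
Let $a_t,x_t\ge0$ satisfy $\sum_t a_t=\infty$, $\sum_t a_t^2<\infty$, $\sum_t a_tx_t<\infty$, and $|x_{t+1}-x_t|\le Ca_t$ for a constant $C$. Then $x_t\to0$.
\end{lemma}

\begin{proof}
The terms $|x_{t+1}^2-x_t^2|\le2Ca_tx_t+C^2a_t^2$ are summable, so $x_t$ converges. A positive limit would make $\sum_t a_tx_t$ infinite.
\end{proof}

\subsection{Stochastic analysis}\label{sec:stoch}
Under (A1), the convergence theorem for finite Markov chains \cite[Thm.~4.9]{LP} provides $C_0\ge1$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:mixing}
\sup_{y\in\Omega}\|P^k(y,\cdot)-\pi\|_1\le C_0\rho^k\qquad\text{for all }k\ge0.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sampling}}]
Let $\delta_y\in\R^\Omega$ be the point mass at $y$. Define the weighted state frequencies by $\pi_0=0$ and $\pi_t=(1-w_t)\pi_{t-1}+w_t\delta_{Y_t}$, and let $\eps_t=\|\pi_t-\pi\|_1$. Then $|\eps_{t+1}-\eps_t|\le2w_{t+1}$ and
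\[
e_t=\sum_{y\in\Omega}\big(\pi(y)-\pi_t(y)\big)\,\ell(\varphi(y),\cdot).
\]
So on $K$ we have $|e_t|\le L\eps_t$, and $e_t$ is $L\eps_t$-Lipschitz. In particular,
\[
|r_t|\le Lc'\sqrt n\,w_{t+1}(\eps_t+2w_{t+1}).
\]
In view of Lemma~\ref{lem:seq}, both assertions hold whenever $\sum_t w_{t+1}\eps_t<\infty$. We show that this sum has finite expectation.

Set $w_0=1$ and $w_k^t=w_k\prod_{i=k+1}^t(1-w_i)$ for $0\le k\le t$. Unrolling the recursion,
\[
\pi_t-\pi=\sum_{k=0}^t w_k^t\,\xi_k,
\qquad\text{where }\xi_0=-\pi\text{ and }\xi_k=\delta_{Y_k}-\pi\text{ for }k\ge1.
\]
The vector $\xi_j$ is a function of $Y_j$ with entries in $[-1,1]$, and $\E[\xi_k\mid Y_j]=P^{k-j}(Y_j,\cdot)-\pi$ for $k\ge\max(j,1)$. Together with \eqref{eq:mixing} and $\|\xi_0\|\le1$, this gives $|\E\langle\xi_j,\xi_k\rangle|\le C_0\rho^{|j-k|}$ for all $j,k\ge0$. Using $2w_j^tw_k^t\le(w_j^t)^2+(w_k^t)^2$, we obtain
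\[
(\E\eps_t)^2\le|\Omega|\,\E\|\pi_t-\pi\|^2\le\frac{2C_0|\Omega|}{1-\rho}\,u_t^2,
\qquad
u_t:=\Big(\sum_{k=0}^t(w_k^t)^2\Big)^{1/2}.
\]

It remains to bound $\sum_t w_{t+1}u_t$. Writing $w=w_{t+1}$, we have $u_0=1$ and $u_{t+1}^2=(1-w)^2u_t^2+w^2$. By induction $u_t^2\ge w_t/2$, because $u_t^2\ge w_t/2\ge w/2$ implies $u_{t+1}^2\ge(1-2w)w/2+w^2=w/2$. Therefore
\[
u_{t+1}-u_t+wu_t=\frac{w^2}{u_{t+1}+(1-w)u_t}\le\sqrt2\,w^{3/2}.
\]
Summing over $t$ gives $\sum_{t\ge0}w_{t+1}u_t\le1+\sqrt2\sum_{t\ge1}w_t^{3/2}<\infty$.
\end{proof}

\subsection{Proof of the main result}\label{sec:final}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix a sample path on which the conclusions of Lemma~\ref{lem:sampling} hold. Let $C$ be the implied constant in Lemma~\ref{lem:key}\,\textbf{(i)}, and put $W_t=V_t-\sum_{s=1}^{t-1}(r_s+Cw_{s+1}^2)$. The subtracted series converges and $V_t\ge0$, so $W_t$ is bounded below. Moreover,
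\[
W_{t+1}\le W_t-w_{t+1}(\Delta_t+\kappa G_t).
\]
Hence $W_t$ and $V_t$ converge, and $\sum_t w_{t+1}(\Delta_t+\kappa G_t)<\infty$. By Lemma~\ref{lem:key}\,\textbf{(ii)} and Lemma~\ref{lem:seq},
\begin{equation}\label{eq:gaps}
\Delta_t\to0\qquad\text{and}\qquad G_t\to0 .
\end{equation}

Part \textbf{(ii)} follows, since its two differences equal $-\Delta_t$ and $e_t(\D_t)-\Delta_t$. Also $f(\D_t)=V_t-\Delta_t$ converges, so $f_t(\D_t)$ and $\hat f_t(\D_t)$ converge almost surely to that same limit. They lie in $[0,L]$, and bounded convergence gives \textbf{(i)}.

For \textbf{(iii)}, by compactness of $\Cd$ it suffices to show that every limit point $\D_\infty$ of $(\D_t)$ is stationary. As $\|p_t\|\le L$, there is a subsequence along which $\D_t\to\D_\infty$ and $p_t$ converges to some $p$. For $\D\in K$, the inequality $f_t\le\hat f_t$ and Taylor's theorem give
\[
f(\D)-e_t(\D)\le\hat f_t(\D)\le\hat f_t(\D_t)+\langle p_t,\D-\D_t\rangle+\frac L2\|\D-\D_t\|^2 .
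\]
Along the subsequence $e_t(\D)\to0$, and $\hat f_t(\D_t)\to f(\D_\infty)$ by \textbf{(ii)} and the continuity of $f$. Thus
\[
f(\D)\le f(\D_\infty)+\langle p,\D-\D_\infty\rangle+\frac L2\|\D-\D_\infty\|^2\qquad\text{for all }\D\in K.
\]
Equality holds at $\D_\infty$, which is an interior point of $K$, and both sides are differentiable there. Their gradients at $\D_\infty$ must therefore agree, so $\nabla f(\D_\infty)=p$. Finally, for each $Z\in\Cd$ we have $\langle p_t,Z-\D_t\rangle\ge-G_t$. Passing to the limit with \eqref{eq:gaps} gives $\langle\nabla f(\D_\infty),Z-\D_\infty\rangle\ge0$.
\end{proof}

\appendix

\section{Markov chains on a countable state space}\label{sec:countable}

Our proof of Lemma~\ref{lem:sampling} uses the finiteness of $\Omega$ in (A1). It is remarked in \cite[Rem.~A.1]{LSN} that the theorem extends to countable chains that mix at a uniform polynomial rate. The next proposition covers that case. Only Lemma~\ref{lem:sampling} needs a different proof, and for it we do use martingales, including the classical Poisson equation method \cite{BMP}.

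\begin{prop}
Assume \textup{(A2)} and \textup{(A3)}. Instead of \textup{(A1)}, suppose that $\Omega$ is countable, $\varphi$ is bounded, and $\sup_y\|P^k(y,\cdot)-\pi\|_1\to0$. Suppose also that the algorithm does not look ahead: $(Y_t)$ is Markov with respect to a filtration $(\mathcal F_t)$ to which $(\D_t)$ is adapted. Then parts \textup{\textbf{(i)}--\textbf{(iii)}} of Theorem~\ref{thm:main} hold.
\end{prop}

\begin{proof}
Subsection~\ref{sec:det} uses (A1) only through the boundedness of $\varphi$. By Subsection~\ref{sec:final}, it is therefore enough to establish the two conclusions of Lemma~\ref{lem:sampling}. Convergence to $\pi$ that is uniform in the initial state is automatically geometric \cite[Thm.~16.0.2]{MT}, so \eqref{eq:mixing} still holds. Let $\psi(y,\D)=\ell(\varphi(y),\D)-f(\D)$, and let $P$ act on the first variable. By \eqref{eq:mixing}, the supremum norm and the Lipschitz constant of $P^k\psi(y,\cdot)$ on $K$ are at most $C_0L\rho^k$.

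\textit{The weights.} Define $w_k^t$ and $u_t$ as in Subsection~\ref{sec:stoch}. Monotonicity gives $w_t^2\sum_{k\le t}\sqrt k\le\sum_k w_k^2\sqrt k$, so $w_t=O(t^{-3/4})$. For large $t$, (A3) gives $(1-w_{t+1})/w_{t+1}\le1/w_t$, and hence
\[
u_{t+1}^2/w_{t+1}\le(1-w_{t+1})\,u_t^2/w_t+w_{t+1}\le\max(u_t^2/w_t,1).
\]
Thus $u_t^2/w_t$ is bounded, and $u_t=O(t^{-3/8})$.

\textit{Uniform convergence.} Fix $t\ge3$ and $\D\in K$, and write
\[
e_t(\D)=w_0^tf(\D)-\sum_{k=1}^t w_k^t\,\psi(Y_k,\D).
\]
The martingale $M_j=\E[e_t(\D)\mid\mathcal F_j]$ satisfies $|M_0|=O(a_0)$ and $|M_j-M_{j-1}|=O(a_j)$, where $a_j=\sum_{k=j}^t\rho^{k-j}w_k^t$. By Cauchy--Schwarz, $\sum_j a_j^2\le u_t^2/(1-\rho)^2$. The Azuma--Hoeffding inequality states that a martingale with increments bounded by constants $c_j$ satisfies $\mathbb P(|M_t-M_0|\ge x)\le2\exp(-x^2/(2\sum_j c_j^2))$. So for a constant $C$ independent of $t$ and $\D$,
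\[
\mathbb P\big(|e_t(\D)|>Cu_t\log t\big)\le2e^{-(\log t)^2}.
\]
Take a union bound over a $1/t$-net of $K$ with $O(t^d)$ points, and recall that $e_t$ is $2L$-Lipschitz. By the Borel--Cantelli lemma, almost surely $\sup_K|e_t|=O(t^{-3/8}\log t)$ for all large $t$. In particular, $\sup_K|e_t|\to0$ and $\sum_t w_{t+1}\sup_K|e_t|<\infty$.

\textit{The series.} Since $e_{t+1}=(1-w_{t+1})e_t-w_{t+1}\psi(Y_{t+1},\cdot)$, we have
\[
r_t=\big[e_{t+1}(\D_{t+1})-e_t(\D_t)\big]+w_{t+1}e_t(\D_t)+w_{t+1}\psi(Y_{t+1},\D_t).
\]
The first two terms have convergent sums by the previous step. For the third, let $\nu=\sum_{k\ge1}P^k\psi$. This function is bounded and Lipschitz in $\D\in K$, uniformly in $y$, and $P(\psi+\nu)=\nu$. Hence $m_{t+1}=(\psi+\nu)(Y_{t+1},\D_t)-\nu(Y_t,\D_t)$ is a bounded martingale difference sequence, and
\[
\psi(Y_{t+1},\D_t)=m_{t+1}+\big[\nu(Y_t,\D_t)-\nu(Y_{t+1},\D_{t+1})\big]+O(w_{t+1}).
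\]
Multiply by $w_{t+1}$ and sum. The first series is an $L^2$-bounded martingale and so converges almost surely. The second converges by Dirichlet's test, because the brackets have bounded partial sums and $w_t$ decreases to zero. The third converges absolutely.
\end{proof}

\end{document}
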